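# Worst-Case Subpopulation Learning without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal distributionally robust optimization seeks a model with small expected loss on every subpopulation of a given size. Existing guarantees require replicate labels or a smooth or learnable conditional risk, and exact optimization can need a sample exponential in the dimension. We determine what is possible with no assumption on the distribution. For every subpopulation size and approximation factor, the minimax risk equals, up to a parametric term, the regret of a decision maker who knows the distribution but faces a hidden confounder. This game gives each bounded loss an explicit threshold $\kappa$. One predictor attains any factor above $\kappa$ at rate $\widetilde O(1/n)$, simultaneously for all subpopulation sizes and all unmeasured confounders. For small subpopulations, any factor below $\kappa$ requires exponentially many samples, even with Lipschitz conditional risks. The threshold is $(1+\sqrt2)/2$ for binary classification, $3/2$ for four or more classes, and $2$ for the absolute loss.

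## 1 Introduction

A model with small average loss can fail badly on a minority whose membership nobody has recorded. Duchi, Hashimoto and Namkoong [5] proposed to protect all sufficiently large groups at once. Let $(X,Y)\sim P$ with $X\in\mathbb R^d$, and let $\mu_f=\mathbb E[\ell(f(X),Y)\mid X]$ be the conditional risk of a predictor $f$. Call $Q_0$ a subpopulation of size $\alpha$ if $P_X=\alpha Q_0+(1-\alpha)Q_1$ for some distribution $Q_1$. *Marginal distributionally robust optimization* (DRO) minimizes, over a class $\mathcal F$, the worst risk among such subpopulations:
$$R_\alpha(f)=\sup_{Q_0}\ \mathbb E_{X\sim Q_0}[\mu_f].\tag{1}$$

This objective distinguishes a poorly served group from labels that are merely noisy. One label per individual does not reveal the difference, which makes the problem hard. For Lipschitz conditional risks, Duchi et al. minimize an $L^p$ relaxation of (1) at rate $n^{-(p-1)/(d+1)}$, where $1<p\le2$. They prove that exponential dependence on $d$ is necessary, and ask for realistic restrictions on the conditional risk that avoid it.

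We impose no restriction, and ask instead for which factors $c$ a learned predictor $\widehat g$ can satisfy
$$R_\alpha(\widehat g)\le c\inf_{f\in\mathcal F}R_\alpha(f)+\text{a parametric error}.$$
The two standard baselines need $c$ of order $1/\alpha$, already for the squared loss and two candidate models. Let $\alpha\le1/2$.

- Take $Y=0$. Empirical risk minimization prefers the indicator of a set of mass $\alpha$ to the constant $\sqrt{2\alpha}$, and loses a factor $1/(2\alpha)$.
- Take $Y\sim\mathrm{Bernoulli}(\alpha)$ independent of $X$. *Joint* DRO, whose subpopulations may depend on $Y$, prefers the constant $1/2$ to $0$, and loses a factor $1/(4\alpha)$.

We show that small constants are achievable, and we find the best ones.

### 1.1 Overview of results

Let $R_\alpha^C$ be the risk (1) when subpopulations may also depend on an unobserved variable $C$. Our first result (Theorem 1) identifies the minimax risk of learning from $n$ observations:
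$$\inf_{\widehat g}\sup_P\mathbb E\Big[R_\alpha(\widehat g)-c\inf_{\mathcal F}R_\alpha\Big]
=\sup_P\inf_g\sup_C\Big[R^C_\alpha(g)-c\inf_{\mathcal F}R^C_\alpha\Big]+\widetilde O\Big(c\sqrt{\tfrac{k}{\alpha n}}\Big),$$
where $k$ is the number of parameters of $\mathcal F$. On the right, $g$ is chosen with full knowledge of $P$. Not knowing the conditional risk therefore costs exactly as much as hidden confounding. The identity holds for each class, each $\alpha$ and each $c$, for both proper and improper learners. For binary classification with $c=1$ and $\alpha\le1/16$, the improper value is $\big(1-1/\sqrt{2(1-\alpha)}\big)^2$ (Theorem 2).

In the worst case over $\alpha$ and $\mathcal F$, the improper game reduces to one with two groups and no covariates. Its solution is a number $\kappa$ depending only on the loss. Theorem 3 gives an explicit predictor that, with high probability, satisfies
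$$R^C_\alpha(\widehat g)\le(1+\epsilon)\,\kappa\inf_{\mathcal F}R^C_\alpha+\widetilde O\Big(\frac{\kappa k}{\epsilon\alpha n}\Big)\qquad\text{for all }\alpha\text{ and all }C.$$
It needs no subpopulation size, Lipschitz constant, replicate labels or bound on confounding. Theorem 4 shows that any factor below $\kappa$ requires on the order of $2^{d/2}$ samples when $\alpha$ is small. Table 1 lists the thresholds.

| Loss | Best factor $\kappa$ | Best factor for proper learners |
|---|---|---|
| Zero-one, two classes | $(1+\sqrt2)/2\approx1.207$ | $2$ |
| Zero-one, at least four classes | $3/2$ | $2$ |
| $\lvert a-y\rvert^r$ on $[0,1]$, $r\ge1$ | $2^r$ | $3^r$ |
| $\tau$-quantile loss on $[0,1]$, $0<\tau\le1/2$ | $1/\tau$ | $1+1/\tau$ |
| Logistic, scores in $[-B,B]$, $B\ge1$ | $\Theta(B)$ | $\Theta(B)$ |

*Table 1. Optimal approximation factors, uniformly over subpopulation sizes and model classes.*

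These results are statistical. The learner in Theorem 1 comes from a minimax argument. The procedure in Theorem 3 enumerates a cover of $\mathcal F$, so it is not efficient for general classes.

### 1.2 Related work

**Distributionally robust optimization.** Li, Mittal, Namkoong and Xia [12] evaluate (1) for a fixed model, with an error governed by how well one can regress the loss on the covariates. Our bounds have no such term. Joint DRO avoids the conditional risk by changing the objective [6, 11], and Zhai et al. [19] show that randomized classifiers help there. Duchi et al. [5] introduce the confounded risk and bound it under a postulated limit on the effect of $C$.

**Approximation factors.** The closest results concern misspecified regression. Amortila, Cao and Krishnamurthy [1] assume that some model is uniformly within $\varepsilon_\infty$ of the regression function, and obtain squared error $O(\varepsilon_\infty^2)$ under covariate shift. Li, Han and Jun [13] identify $3$ as the best factor for proper learners in misspecified regression. We treat arbitrary bounded losses and compete with the optimal value of (1) itself. In density estimation, the best proper and improper factors are $3$ and $2$, although the objective cannot be estimated [18, 3]. The third row of Table 1 is an analogue of that fact, and our lower bounds use a birthday argument as in [3].

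**Calibration and fairness.** Multicalibration [10] and multi-group learning [14] protect a prescribed class of groups with bounded complexity, whereas (1) ranges over all measurable groups. Our procedure post-processes a calibrated forecast, as in omniprediction [8], and builds that forecast by defensive forecasting [17]. Theorem 1 combines minimax duality with the chain rule for mutual information, a method from bandit theory [15, 4]. Our optimal rule for binary classification is the "proportional to squares" rule known in social choice [2].

## 2 Minimax Risk Under Mixture Covariate Shift

### 2.1 Setting

Covariates lie in a Borel set $\mathcal X\subset\mathbb R^d$, and $\mathcal F$ consists of measurable maps from $\mathcal X$ to an action space $\mathcal A$. The following two assumptions are in force throughout. Neither involves $P$.

**Assumption A1.** $\mathcal A$ and $\mathcal Y$ are compact metric spaces, and $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is continuous.

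**Assumption A2.** For each $n$ there is a set $\mathcal F_n\subset\mathcal F$ of finite size $N_n$ such that each $f\in\mathcal F$ has some $f'\in\mathcal F_n$ with $\sup_{x,y}|\ell(f(x),y)-\ell(f'(x),y)|\le1/n$.

If the loss is $K$-Lipschitz in a parameter ranging over a set of diameter $D$ in $\mathbb R^k$, we may take $N_n\le(1+2KDn)^k$.

Write $\Delta(\cdot)$ for the set of probability distributions, and extend $\ell$ to $\Delta(\mathcal A)\times\Delta(\mathcal Y)$ by taking expectations. A randomized predictor is a measurable map $g:\mathcal X\to\Delta(\mathcal A)$, so its loss is averaged over its own coin flips. An *improper* learner may output any such $g$. A *proper* learner must output a finite mixture of members of $\mathcal F$. Let $\mathcal G$ denote the set of permitted outputs. When the loss is convex in the action (improper case) or in the parameter (proper case), averaging removes the randomization at no cost.

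A *confounder* is any random variable $C$, with values in a standard Borel space, jointly distributed with $(X,Y)\sim P$. Put $\mu_g^C=\mathbb E[\ell(g(X),Y)\mid X,C]$. For $\alpha\in(0,1]$, duality for the conditional value-at-risk (CVaR) [16, Example 6.19] gives
$$R^C_\alpha(g)=\max_{h}\frac1\alpha\mathbb E[h\,\mu^C_g]=\min_{t\in\mathbb R}\Big\{t+\frac1\alpha\mathbb E(\mu_g^C-t)_+\Big\}.\tag{2}$$
Here $h=h(X,C)\in[0,1]$ has mean $\alpha$. A maximizer can be chosen as a function of $\mu_g^C$, and a minimizer lies in $[0,1]$. A constant $C$ gives (1), and $C=Y$ gives joint DRO.

### 2.2 Learning is equivalent to hidden confounding

For $c\ge1$, define the minimax risk and the *price of confounding*:
$$\mathcal M_n(\alpha,c)=\inf_{\widehat g}\sup_P\mathbb E\Big[R_\alpha(\widehat g)-c\inf_{\mathcal F}R_\alpha\Big],\qquad
\Gamma(\alpha,c)=\sup_P\inf_{g\in\mathcal G}\sup_C\Big[R^C_\alpha(g)-c\inf_{\mathcal F}R^C_\alpha\Big].$$
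The learner $\widehat g\in\mathcal G$ sees $n$ i.i.d. observations, and $P$ ranges over all distributions on $\mathcal X\times\mathcal Y$. For the lower bound, the covariate space must have room to hide a subpopulation.

**Assumption A3.** For each $x\in\mathcal X$ and $\zeta>0$, infinitely many $x'\in\mathcal X$ satisfy $\sup_{f\in\mathcal F,y}|\ell(f(x'),y)-\ell(f(x),y)|\le\zeta$.

This holds, for example, for continuous predictors on $[0,1]^d$.

**Theorem 1.** *For both proper and improper learners, and for all $n\ge1$, $\alpha\in(0,1]$ and $c\ge1$,*
$$\mathcal M_n(\alpha,c)\le\Gamma(\alpha,c)+6(1+c)\sqrt{\frac{\log((n+1)N_n)}{\alpha n}}.$$
*If Assumption A3 holds, then also $\mathcal M_n(\alpha,c)\ge\Gamma(\alpha,c)$.*

See Section A.2 for the proof. For the upper bound, we put a prior on $P$ and observe that the unknown $P$ is itself a confounder for the posterior predictive distribution. The comparison with the best model depends on $P$ only through that model and its threshold in (2). This pair has small entropy, so revealing it barely changes the predictive distribution.

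### 2.3 Binary classification

With $c=1$, $\mathcal M_n$ is the usual minimax excess risk. For classification we can compute its limit.

**Theorem 2.** *Consider improper learners and the zero-one loss on $\mathcal A=\mathcal Y=\{0,1\}$. If $|\mathcal F|\ge2$ and $\alpha\le1/16$, then*
$$\Gamma(\alpha,1)=\Big(1-\frac1{\sqrt{2(1-\alpha)}}\Big)^2.$$

See Section A.3 for the proof. At $\alpha=0.05$ the value is about $0.075$. The worst-case error can thus be brought within roughly 7.5 percentage points of the best in the class at a parametric rate. Under Assumption A3, no sample size guarantees less.

## 3 Dimension-Free Risk Bounds for All Subpopulation Sizes

Learners are improper in this section and the next.

### 3.1 A game with two groups

Suppose a large group has a known label distribution $p$, and a tiny hidden group has an unknown label distribution $\pi$. We choose a randomized action $b$ knowing only $p$. A competitor who knows both distributions chooses $a$ and pays the larger of its two group risks. Define
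$$\gamma(c)=\sup_{p\in\Delta(\mathcal Y)}\ \min_{b\in\Delta(\mathcal A)}\ \max_{a\in\mathcal A,\ \pi\in\Delta(\mathcal Y)}\Big[\ell(b,\pi)-c\max\{\ell(a,p),\ell(a,\pi)\}\Big],\tag{3}$$
$$\kappa=\inf\{c\ge1:\gamma(c)\le0\}.$$
The function $\gamma$ is continuous and nonincreasing, so $\gamma(\kappa)\le0$ when $\kappa<\infty$.

Fix $c\ge1$. For each $p$, let $b_p$ be a randomized action whose maximum in (3) is at most $\gamma(c)$. Write the inner maximum of two numbers as a maximum over their convex combinations. The minimax theorem (Lemma 2) then gives, for each $a$, a number $\lambda=\lambda(a,p)\in[0,1]$ with
$$\ell(b_p,y)\le\gamma(c)+c\big[\lambda\,\ell(a,p)+(1-\lambda)\,\ell(a,y)\big]\quad\text{for all }y.\tag{4}$$
We take the smallest such $\lambda$. It is lower semicontinuous in $a$, hence measurable.

We will play $b_{\widehat p}$ for a forecast $\widehat p$ of the label distribution. The forecast need not be accurate. It only has to pass tests with the weights
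$$h_{f,t}(x,p)=\lambda(f(x),p)\,\mathbf 1\{\ell(f(x),p)>t\}.$$

**Lemma 1.** *Let $\widehat p$ take finitely many values in $\Delta(\mathcal Y)$ and be independent of $(C,Y)$ given $X$. Let $g(X)=\mathbb E[b_{\widehat p}\mid X]$. Suppose that, for some $f$, $t$ and $\epsilon,\xi\ge0$,*
$$\mathbb E\big[h_{f,t}(X,\widehat p)\,\ell(f(X),\widehat p)\big]\le(1+\epsilon)\,\mathbb E\big[h_{f,t}(X,\widehat p)\,\ell(f(X),Y)\big]+\xi.\tag{5}$$
*Then for every $\alpha$,*
$$R^C_\alpha(g)\le\gamma(c)+c\Big\{t+\frac1\alpha\mathbb E\big((1+\epsilon)\mu^C_f-t\big)_++\frac\xi\alpha\Big\}.$$

See Section A.4 for the proof. Condition (5) involves neither $C$ nor $\alpha$, which is why one predictor serves all of them.

For binary classification, the lemma gives a simple post-processing rule. Suppose a finitely valued forecast $\widehat p(X)$ of the event $Y=1$ is multicalibrated, in the sense that
$$\mathbb E\big|\mathbb E[\mathbf 1\{f(X)=a\}(Y-\widehat p)\mid\widehat p]\big|\le\xi/2\quad\text{for all }f\in\mathcal F,\ a\in\{0,1\}.$$
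Then (5) holds with $\epsilon=0$ for all $f$ and $t$. By Section A.7, predicting $1$ with probability
$$\frac{\widehat p^{\,2}}{\widehat p^{\,2}+(1-\widehat p)^2}$$
has risk at most $\frac{1+\sqrt2}{2}\inf_{\mathcal F}R_\alpha^C+\xi/\alpha$ for every $\alpha$ and $C$.

### 3.2 The procedure

Let $\mathcal P_n\subset\Delta(\mathcal Y)$ be a finite set such that every $\pi$ has some $p\in\mathcal P_n$ with $\sup_a|\ell(a,p)-\ell(a,\pi)|\le1/n$. Such a set exists by Assumption A1. Let $T=\{0,1/n,\dots,1\}$, fix $\epsilon\in(0,1]$, and set $\eta=\epsilon/3$.

For $s=(f,t)\in\mathcal F_n\times T$ and $\nu\in\Delta(\mathcal P_n)$, define the forecast loss, the realized loss and a bet on their difference:
$$U_s(x,\nu)=\mathbb E_{p\sim\nu}[h_s(x,p)\,\ell(f(x),p)],\qquad V_s(x,\nu,y)=\mathbb E_{p\sim\nu}[h_s(x,p)]\,\ell(f(x),y),$$
$$e_s(x,\nu,y)=\exp\big((1-e^{-\eta})U_s(x,\nu)-\eta V_s(x,\nu,y)\big).$$
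Start with $W_{s,0}=1$. For $i=1,\dots,n$, define
$$\nu_i(x)\in\operatorname*{argmin}_{\nu\in\Delta(\mathcal P_n)}\ \max_{y}\sum_sW_{s,i-1}\,e_s(x,\nu,y),\qquad W_{s,i}=W_{s,i-1}\,e_s(X_i,\nu_i(X_i),Y_i).\tag{6}$$
The objective is convex and continuous in $\nu$, and we take a measurable minimizer. The output is
$$\widehat g(x)=\frac1n\sum_{i=1}^n\mathbb E_{p\sim\nu_i(x)}[b_p].$$

### 3.3 Generalization

**Theorem 3.** *Let $\delta\in(0,1)$ and $L=\log(3(n+1)N_n/\delta)$. For every $P$, with probability at least $1-\delta$, simultaneously for all $\alpha\in(0,1]$ and all confounders $C$,*
$$R^C_\alpha(\widehat g)\le(1+\epsilon)\,c\inf_{\mathcal F}R_\alpha^C+\gamma(c)+\frac{16cL}{\epsilon\alpha n}.$$
*If $\kappa<\infty$ and $c=\kappa$, the term $\gamma(c)$ may be dropped.*

See Section A.5 for the proof.

The result extends to binary classes of VC dimension $k$, which need not satisfy Assumption A2. Draw $n$ further covariates and keep one classifier for each of their at most $(n+1)^k$ labelings. By the $\varepsilon$-net theorem [9], with probability $1-\delta$ every $f$ differs from its representative on mass $O((k\log n+\log(1/\delta))/n)$. By (2), the risks differ by at most $1/\alpha$ times this mass.

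The same predictor is robust over the Rényi balls used in [5]. For $q\in(1,\infty)$ and $\rho\ge1$, let $R^C_{q,\rho}(g)$ be the supremum of $\mathbb E[Z\mu_g^C]$ over weights $Z=Z(X,C)\ge0$ with $\mathbb EZ=1$ and $\|Z\|_q\le\rho$.

**Corollary 1.** *Take $c=\kappa<\infty$. On the event of Theorem 3, for all $q$, $\rho$ and $C$,*
$$R^C_{q,\rho}(\widehat g)\le(1+\epsilon)\,\kappa\inf_{\mathcal F}R^C_{q,\rho}+\rho\Big(\frac{16\kappa L}{\epsilon n}\Big)^{1-1/q}.$$

## 4 Fundamental hardness of smaller factors

In high dimensions, Theorem 3 cannot be improved even under a Lipschitz assumption. On $\{0,1\}^d$, every $[0,1]$-valued conditional risk is $1$-Lipschitz.

**Theorem 4.** *Let $\mathcal X=\{0,1\}^d$, and let $\mathcal F$ consist of the constant predictors. For each $c\ge1$ and $\zeta\in(0,1)$ there is $\alpha_0>0$, depending only on $(\ell,c,\zeta)$, such that for all $\alpha\le\alpha_0$ and all $n,d$,*
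$$\mathcal M_n(\alpha,c)\ge\gamma(c)-\zeta-\frac{3n}{\sqrt{\alpha2^d}}.$$

See Section A.6 for the proof. If $1\le c<\kappa$, then $\gamma(c)>0$, so reaching additive error $\gamma(c)/2$ at a sufficiently small $\alpha$ takes $n=\Omega(\sqrt\alpha\,2^{d/2})$.

The last term in Theorem 3 is also necessary, up to logarithms, for fixed $\epsilon$ and $c$. Give $k\le2\alpha n$ points mass $1/(2n)$ each and noiseless random binary labels, and let $\mathcal F$ contain all $2^k$ labelings. Put the remaining mass on a point with known label. The optimal risk is zero. Each of the $k$ points is unseen with probability at least $1/2$, so every learner has expected risk at least $k/(8\alpha n)$.

It matters that subpopulations can depend on all the inputs of the model. One can restrict shifts to some of the features by moving the others into the label [5], but this changes the loss and can make $\kappa$ infinite. Suppose a non-shifting binary feature marks examples that every classifier gets right. The label space becomes $\{\circ,0,1\}$, with $\ell(a,\circ)=0$ and zero-one loss otherwise. Taking $p=\delta_\circ$ and $\pi\in\{\delta_0,\delta_1\}$ in (3) gives $\gamma(c)\ge1/2$ for every $c$.

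## 5 Thresholds for Common Losses

Let $\kappa_{\rm prop}$ be the infimum of those $c\ge1$ for which proper learners have $\Gamma(\alpha,c)\le0$ for every $\alpha$ and every finite class. By Theorem 1, it is the proper counterpart of $\kappa$. Both constants are unchanged by rescaling the loss.

The quantile loss is $\tau(y-a)_++(1-\tau)(a-y)_+$. The logistic loss is $\log(1+e^{-ay})$ with $y\in\{-1,1\}$.

**Proposition 1.** *The constants $\kappa$ and $\kappa_{\rm prop}$ are those in Table 1. For the logistic loss, $B/2\le\kappa\le4B$ and $B/2\le\kappa_{\rm prop}\le4B$.*

See Section A.7 for the proof. The optimal response to a forecast can differ from the Bayes action. For classification it is randomized. For the absolute and quantile losses, the *mean* of the forecast attains $\kappa$.

## A Proofs

### A.1 Preliminaries

**Lemma 2** (minimax theorem [7]). *Let $(L_\omega)$ be any family of continuous convex functions on a compact convex set $\mathcal K$ in a Hausdorff topological vector space. Then*
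$$\min_{u\in\mathcal K}\sup_\omega L_\omega(u)=\sup_w\min_{u\in\mathcal K}\sum_\omega w_\omega L_\omega(u),$$
*where $w$ ranges over finitely supported probability vectors.*

For a law $Q$ of $(X,C,Y)$, write $R(g;Q)$ for the risk (2). Let $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$, which is at most $D_{\rm kl}(Q\|Q')$.

**Lemma 3.** *$|R(g;Q)-R(g;Q')|\le3H(Q,Q')/\sqrt\alpha$.*

*Proof.* In (2), take $h$ optimal for $Q$ and $t\in[0,1]$ optimal for $Q'$. Put $u=h\cdot(\ell(g(X),Y)-t)$, so that $|u|\le h$. Then $R(g;Q)=t+\mathbb E_Qu/\alpha$ and $R(g;Q')\ge t+\mathbb E_{Q'}u/\alpha$. For densities $q,q'$, Cauchy–Schwarz gives
$$|\mathbb E_Qu-\mathbb E_{Q'}u|\le\int h\,|\sqrt q-\sqrt{q'}|\,\big(2\sqrt q+|\sqrt q-\sqrt{q'}|\big)\le2\sqrt\alpha\,H+H^2.$$
Together with symmetry, this proves the claim when $H\le\sqrt\alpha$. Otherwise the claim holds because risks lie in $[0,1]$. ∎

The next lemma hides a confounder inside the covariates.

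**Lemma 4.** *Let $P_0$ have covariates supported on a finite set $\mathcal V$. Let $C_1,\dots,C_J$ be confounders for $P_0$, let $f_1,\dots,f_J\in\mathcal F$, and let $w$ be a probability vector. Suppose there are distinct points $x_{v,z}\in\mathcal X$, for $v\in\mathcal V$ and $z\in\{1,\dots,m\}$, with $\sup_{f,y}|\ell(f(x_{v,z}),y)-\ell(f(v),y)|\le\zeta$. Then*
$$\mathcal M_n(\alpha,c)\ge\inf_{g\in\mathcal G}\sum_jw_j\big[R^{C_j}_\alpha(g)-cR_\alpha^{C_j}(f_j)\big]-(1+c)\zeta-\frac{3n}{\sqrt{\alpha m}}.$$

*Proof.* We construct a random $P$. Draw $j\sim w$. Independently for each $(v,z)$, draw $\pi_{v,z}$ from the law of the random measure $\mathbb P(Y\in\cdot\mid X,C_j)$ given $X=v$. Under $P$, let $V$ have the covariate law of $P_0$, let $Z$ be independent and uniform, and set $X=x_{V,Z}$ and $Y\sim\pi_{V,Z}$.

Fixing in (2) the threshold that is optimal for $R_\alpha^{C_j}(f_j)$ and averaging over the $\pi_{v,z}$ gives
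$$\mathbb E[R_\alpha(f_j;P)\mid j]\le R^{C_j}_\alpha(f_j)+\zeta.$$
It remains to show that every learner has
$$\mathbb ER_\alpha(\widehat g;P)\ge\inf_{g\in\mathcal G}\sum_jw_jR^{C_j}_\alpha(g)-\zeta-\frac{3n}{\sqrt{\alpha m}}.\tag{7}$$
We may assume $n\le\sqrt{\alpha m}$, since otherwise the right side is negative.

Form $P'$ by redrawing $\pi_{v,z}$ for every $z$ that appears in the sample. Given $j$, the distribution $P'$ is independent of $\widehat g$. The conditional risks under $P$ and $P'$ differ on mass at most $n/m$, so
$$R_\alpha(\widehat g;P)\ge R_\alpha(\widehat g;P')-\frac n{\alpha m}.$$

Put $\bar g(v)=\frac1m\sum_z\widehat g(x_{v,z})$, and let $h(v,\pi)$ be a maximizer in (2) for $R^{C_j}_\alpha(\bar g)$. Evaluate $h$ at $(V,\pi_{V,Z})$ under $P'$. Since $(\mu-t)_+\ge h(\mu-t)$ and the optimal $t$ lies in $[0,1]$,
$$R_\alpha(\widehat g;P')\ge\frac1\alpha\mathbb E_{P'}[h\,\mu_{\widehat g}]-\frac1\alpha|\mathbb E_{P'}h-\alpha|.$$
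Given $(j,\widehat g)$, the first term has mean $R_\alpha^{C_j}(\bar g)$, by linearity of the loss in the randomized action. Also, $\mathbb E_{P'}h$ is an average of $m$ independent $[0,1]$-valued variables with mean $\alpha$. The second term therefore has mean at most $1/\sqrt{\alpha m}$.

With probability at least $1-n^2/m$, the sampled indices $Z_i$ are distinct. On this event the pairs $(V_i,Y_i)$ are i.i.d. from $P_0$, and the sample is independent of $j$. Moreover, on $\mathcal V$ the loss of $\bar g$ is within $\zeta$ of that of a member of $\mathcal G$: take $\bar g$ itself for an improper learner and $\widehat g$ for a proper one. Hence
$$\mathbb ER_\alpha^{C_j}(\bar g)\ge\inf_{g\in\mathcal G}\sum_jw_jR^{C_j}_\alpha(g)-\zeta-\frac{n^2}m.$$
Each of $n/(\alpha m)$, $1/\sqrt{\alpha m}$ and $n^2/m$ is at most $n/\sqrt{\alpha m}$, which proves (7). ∎

### A.2 Proof of Theorem 1

**Reduction to finite spaces.** Fix $\zeta>0$. By Assumptions A1 and A2, there are measurable maps $x\mapsto\bar x\in\mathcal X$ and $y\mapsto\bar y\in\mathcal Y$ with finite ranges such that
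$$|\ell(f(x),y)-\ell(f(\bar x),\bar y)|\le\zeta\quad\text{and}\quad|\ell(a,y)-\ell(a,\bar y)|\le\zeta$$
for all $f\in\mathcal F$, $a$, $x$ and $y$. To obtain them, partition $\mathcal A$ and $\mathcal Y$ finely, and pull the partition of $\mathcal A$ back through a fine finite cover of $\mathcal F$.

If $C$ is a confounder for $(X,Y)$, then $(X,C)$ is a confounder for $(\bar X,\bar Y)$ that generates the same conditioning. Transfer predictors from the rounded problem by setting $g(x)=g(\bar x)$ in the improper case, and by keeping the mixture in the proper case. Every risk changes by at most $\zeta$.

It follows that $\Gamma$ is unchanged if we restrict its supremum to finitely supported $P$. It also suffices to prove the upper bound on finite subsets of $\mathcal X$ and $\mathcal Y$, provided we prove it uniformly over confounders.

On finite spaces, identify each predictor with its matrix of losses and replace $\mathcal G$ by its closure. This costs arbitrarily little and makes $\mathcal G$ compact and convex. Each $R(\cdot\,;Q)$ is convex and continuous on it.

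**Lower bound.** Take a finitely supported $P_0$ that nearly attains $\Gamma$. By Lemma 2, there are finitely many triples $(w_j,C_j,f_j)$ for which the infimum in Lemma 4 is at least $\Gamma-\zeta$. Assumption A3 supplies the points $x_{v,z}$ for any $m$. Let $m\to\infty$ and then $\zeta\to0$.

**Upper bound.** Let $\omega$ index the laws $Q_\omega$ of $(X,C,Y)$, and put $R^\star_\omega=\inf_{f\in\mathcal F}R(f;Q_\omega)$. Learners are maps from a finite sample space to $\mathcal G$, so they form a compact convex set. By Lemma 2, it suffices to bound $\mathbb E[R(\widehat g;Q_\omega)-cR_\omega^\star]$ when $\omega$ has a known, finitely supported prior.

For each $\omega$, choose $S=(f,t)\in\mathcal F_n\times\{0,1/n,\dots,1\}$ with
$$t+\frac1\alpha\mathbb E_{Q_\omega}(\mu_f^C-t)_+\le R_\omega^\star+\frac2n.\tag{8}$$
Let $D_i$ be the first $i$ observations, and imagine one extra observation. The chain rule gives
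$$\sum_{i=0}^nI\big(S;(X_{i+1},Y_{i+1})\mid D_i\big)\le\log((n+1)N_n).$$
Fix an index $i\le n$ with the smallest summand. Let $\bar P$ be the law of $(X_{i+1},Y_{i+1})$ given $D_i$, and let $\bar P_S$ be its law given $(D_i,S)$. Then
$$\mathbb EH^2(\bar P_S,\bar P)\le\mathbb ED_{\rm kl}(\bar P_S\|\bar P)\le\frac{\log((n+1)N_n)}n.\tag{9}$$
The learner computes $\bar P$ and outputs a $g$ that attains the inner infimum in the definition of $\Gamma$ for $\bar P$.

Condition on $D_i$ and $S=(f,t)$, which fixes $g$. Draw $\omega$ from its conditional law, draw $(X,C,Y)\sim Q_\omega$, and set $C'=(\omega,C)$. Let $Q$ be the law of $(X,C',Y)$. Its $(X,Y)$-marginal is $\bar P_S$, and its conditional risks given $(X,C')$ are those of $Q_\omega$.

In (2), a minimum of averages is at least the average of the minima. In addition, the single pair $(f,t)$ satisfies (8) for every $\omega$ consistent with $S$. Therefore
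$$\mathbb E[R(g;Q_\omega)\mid D_i,S]\le R(g;Q),\qquad R(f;Q)\le\mathbb E[R^\star_\omega\mid D_i,S]+\frac2n.$$

Let $Q'$ have $(X,Y)$-marginal $\bar P$ and the same conditional law of $C'$ given $(X,Y)$ as $Q$, chosen arbitrarily where that law is undefined. Then $H(Q,Q')=H(\bar P_S,\bar P)$. Under $Q'$, the variable $C'$ is a confounder for $\bar P$, so $R(g;Q')-cR(f;Q')\le\Gamma$. Lemma 3 now gives
$$\mathbb E[R(g;Q_\omega)-cR_\omega^\star\mid D_i,S]\le\Gamma+\frac{3(1+c)}{\sqrt\alpha}H(\bar P_S,\bar P)+\frac{2c}n.$$
Take expectations and use (9). Raising the constant from $3$ to $6$ absorbs $2c/n$ and the arbitrarily small rounding errors. ∎

### A.3 Proof of Theorem 2

Write $\beta=1-\alpha$ and $\gamma_\alpha=(1-1/\sqrt{2\beta})^2$. For $\alpha\le1/16$ we have $\gamma_\alpha\ge1/15\ge\alpha/\beta$. The arithmetic–geometric mean inequality gives
$$\frac{(1-u/\beta)(2u-1)}{2u}=1+\frac1{2\beta}-\frac u\beta-\frac1{2u}\le\gamma_\alpha\quad(u>0).$$
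Equivalently,
$$(1-\gamma_\alpha-u/\beta)(2u-1)\le\gamma_\alpha,\quad\text{with equality at }u=\sqrt{\beta/2}.\tag{10}$$

**Lower bound.** Concentrate $X$ at a point where two members of $\mathcal F$ disagree, and let $\mathbb P(Y=0)=u=\sqrt{\beta/2}$. Suppose $g$ predicts $1$ with probability $q$. With no confounder, its regret is $q(2u-1)$.

Now let $C$ indicate an event of probability $\alpha$ contained in $\{Y=1\}$. Then $R_\alpha^C(g)\ge1-q$, while always predicting $1$ has risk at most $u/\beta$. The regret is at least $1-q-u/\beta$.

The first bound increases in $q$ and the second decreases. By (10), both equal $\gamma_\alpha$ at $q=1-\gamma_\alpha-u/\beta$.

**Upper bound.** Fix $P$. At each $x$, let $u\ge1/2$ be the probability of the more likely label, and let $p=1-u$. Let $g$ predict the other label with probability
$$q=\max\{0,\ 1-\gamma_\alpha-u/\beta,\ \tfrac32-\gamma_\alpha-2u\}\le\tfrac12.$$
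Then $q(2u-1)\le\gamma_\alpha$. For the second entry of the maximum this is (10). For the third, $(\frac32-2u)(2u-1)\le1/16$.

Fix $C$ and $f$. Let $\pi$ be the probability of the less likely label given $(X,C)$, so $\mathbb E[\pi\mid X]=p$. Dropping superscripts, $\mu_g=q+(1-2q)\pi$, and $\mu_f$ is $\pi$ or $1-\pi$ according to the value of $f(X)$. We show that for each $t\in[0,1]$ there is a constant $\sigma$ such that, with $s=t+\gamma_\alpha-\sigma$,
$$\mathbb E[(\mu_g-s)_+-(\mu_f-t)_+\mid X]\le\alpha\sigma.\tag{11}$$
By (2), this implies $R^C_\alpha(g)\le R_\alpha^C(f)+\gamma_\alpha$.

*Case $t\le1/2$.* Take $\sigma=0$. If $\mu_f=\pi$, then $\mu_g-\gamma_\alpha\le(1-2q)\pi+2qp$, and (11) follows from convexity and Jensen's inequality.

If $\mu_f=1-\pi$, it suffices to show $\mathbb E[(\mu_g-t-\gamma_\alpha)_+\mid X]\le u-t$. The left side is convex in $t$, so we check the endpoints. At $t=0$ it is at most $q+(1-2q)p\le1/2\le u$. At $t=1/2$, convexity in $\pi$ bounds it by
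$$p\,(\tfrac12-\gamma_\alpha-q)_+\le\tfrac12(2u-1)=u-\tfrac12.$$

*Case $t>1/2$.* Take $\sigma=\alpha t/\beta\le\gamma_\alpha$, so that $s\ge t$. If $\mu_f=\pi$, the integrand in (11) is nonpositive, because $\mu_g\le\max\{\pi,1/2\}$.

If $\mu_f=1-\pi$, put $\theta=(1-q-s)_+/t\in[0,1]$. For $\pi\le1-t$, the integrand equals $\pi-1+t$. On $[1-t,1]$ it is convex, with endpoint values $0$ and $\theta t$. It is thus everywhere at most $\theta(\pi-1+t)$, whose conditional mean is $\theta(t-u)$. If this mean is positive, then $t>u$ and
$$\theta t=1-q-s\le\frac{u-\beta t+\alpha t}\beta.$$
Hence
$$\theta(t-u)\le\frac{(u-\beta t+\alpha t)(t-u)}{\beta t}\le\frac{(\alpha t)^2}{\beta t}=\alpha\sigma,$$
because the two factors in the numerator sum to $2\alpha t$. ∎

### A.4 Proof of Lemma 1

Write $\lambda=\lambda(f(X),\widehat p)$, $h=h_{f,t}(X,\widehat p)$ and $\widehat\ell=\ell(f(X),\widehat p)$. Conditional independence gives $\mathbb E[\ell(f(X),Y)\mid X,C,\widehat p]=\mu_f^C$. So (4) implies
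$$\frac{\mu^C_g-\gamma(c)}c\le\mathbb E\big[\lambda\widehat\ell+(1-\lambda)\mu_f^C\mid X,C\big].$$
By convexity of the positive part,
$$\mathbb E\Big(\frac{\mu_g^C-\gamma(c)}c-t\Big)_+\le\mathbb E[\lambda(\widehat\ell-t)_+]+\mathbb E[(1-\lambda)(\mu_f^C-t)_+].$$
Condition (5) and $0\le h\le\lambda$ bound the first term:
$$\mathbb E[\lambda(\widehat\ell-t)_+]=\mathbb E[h(\widehat\ell-t)]\le\mathbb E\big[h((1+\epsilon)\mu_f^C-t)\big]+\xi\le\mathbb E\big[\lambda((1+\epsilon)\mu_f^C-t)_+\big]+\xi.$$
The two terms therefore sum to at most $\mathbb E((1+\epsilon)\mu^C_f-t)_++\xi$. Use the threshold $\gamma(c)+ct$ in (2). ∎

### A.5 Proofs of Theorem 3 and Corollary 1

Fix $x$ and $\pi\in\Delta(\mathcal Y)$, and let $\nu$ be the point mass at a $p\in\mathcal P_n$ that approximates $\pi$. The inequality $e^{-\eta v}\le1-(1-e^{-\eta})v$ on $[0,1]$ gives $\mathbb E_{y\sim\pi}e_s(x,\nu,y)\le e^{1/n}$ for every $s$.

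By Lemma 2, the value of the minimization in (6) is thus at most $e^{1/n}\sum_sW_{s,i-1}$. Consequently $\sum_sW_{s,n}\le e(n+1)N_n\le e^L$ for every sample.

Fix $s$. Let $U_i,V_i\in[0,1]$ be the values of $U_s,V_s$ in round $i$, and let $\bar U_i,\bar V_i$ be their means given the first $i-1$ observations. The bound on $W_{s,n}$ says
$$(1-e^{-\eta})\sum_iU_i\le\eta\sum_iV_i+L.$$
The processes $\exp(\eta\sum V_i-(e^\eta-1)\sum\bar V_i)$ and $\exp((1-e^{-\eta})\sum\bar U_i-\eta\sum U_i)$ are supermartingales. By Markov's inequality and a union bound, with probability at least $1-\delta$, for all $s$,
$$\eta\sum_iV_i\le(e^\eta-1)\sum_i\bar V_i+L,\qquad(1-e^{-\eta})\sum_i\bar U_i\le\eta\sum_iU_i+L.$$
Combining the three inequalities and using $\eta/(1-e^{-\eta})\le e^{\eta/2}$ gives
$$\sum_i\bar U_i\le e^{3\eta/2}\sum_i\bar V_i+\frac{3e^\eta L}\eta\le(1+\epsilon)\sum_i\bar V_i+\frac{13L}\epsilon.$$
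This is (5) for the forecast $\widehat p\sim\frac1n\sum_i\nu_i(X)$, with $\xi=13L/(\epsilon n)$, for all $f\in\mathcal F_n$ and $t\in T$. For $t>1$, (5) holds trivially because $h_{f,t}=0$.

Given $\alpha$, $C$ and $f\in\mathcal F_n$, take an optimal threshold $t\ge0$ for the CVaR of $(1+\epsilon)\mu_f^C$. If $t\le1$, round it up to $T$, at a cost of at most $1/n$. Lemma 1 gives
$$R^C_\alpha(\widehat g)\le\gamma(c)+c\big[(1+\epsilon)R_\alpha^C(f)+1/n+\xi/\alpha\big].$$
Passing from $\mathcal F_n$ to $\mathcal F$ costs at most $2c/n$. Since $L\ge1$, Theorem 3 follows.

For the corollary, let a star denote the decreasing rearrangement of a random variable on $(0,1)$, so that $\int_0^\alpha(\mu^C_g)^*=\alpha R_\alpha^C(g)$. Put $\xi'=16\kappa L/(\epsilon n)$. Theorem 3 and $\mu^C_{\widehat g}\le1$ give, for all $\alpha$ and $f$,
$$\int_0^\alpha(\mu^C_{\widehat g})^*\le(1+\epsilon)\kappa\int_0^\alpha(\mu_f^C)^*+\min\{\alpha,\xi'\}.$$
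Let $Z$ be a feasible weight. Its rearrangement $Z^*$ is a nonnegative mixture of indicators of intervals $(0,\alpha)$. By the Hardy–Littlewood rearrangement inequality and Hölder's inequality,
$$\mathbb E[Z\mu^C_{\widehat g}]\le\int_0^1Z^*(\mu^C_{\widehat g})^*\le(1+\epsilon)\kappa\int_0^1Z^*(\mu_f^C)^*+\rho\,(\xi')^{1-1/q}.$$
Choose a uniform variable $U$ with $\mu_f^C=(\mu_f^C)^*(U)$, breaking ties at random. The weight $Z'=\mathbb E[Z^*(U)\mid X,C]$ is feasible. The last integral equals $\mathbb E[Z'\mu_f^C]\le R^C_{q,\rho}(f)$. ∎

### A.6 Proof of Theorem 4

By (3) and Lemma 2, there are $p$ and finitely many triples $(w_j,a_j,\pi_j)$, $j\le J$, such that for every $b$,
$$\sum_jw_j\big[\ell(b,\pi_j)-c\max\{\ell(a_j,p),\ell(a_j,\pi_j)\}\big]\ge\gamma(c)-\zeta/2.$$
Set $\alpha_0=\zeta/(2cJ)$. For $\alpha\le\alpha_0$, let $P_0$ have constant $X$ and
$$Y\sim(1-J\alpha)p+\alpha\sum_j\pi_j.$$
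Let $C_j$ indicate that $Y$ was drawn from the component $\pi_j$.

Then $R_\alpha^{C_j}(b)\ge\ell(b,\pi_j)$. Given $C_j=0$, the law of $Y$ is within total variation $J\alpha$ of $p$, so
$$R^{C_j}_\alpha(a_j)\le\max\{\ell(a_j,p),\ell(a_j,\pi_j)\}+J\alpha.$$
The infimum in Lemma 4 is therefore at least $\gamma(c)-\zeta$. Apply that lemma with all $m=2^d$ points of the cube. Its approximation error is zero because the predictors are constant. ∎

### A.7 Proof of Proposition 1

By definition, $\kappa\le c$ exactly when each $p$ admits a $b$ with
$$\ell(b,\pi)\le c\max\{\ell(a,p),\ell(a,\pi)\}\quad\text{for all }a,\pi.\tag{12}$$
We first record two bounds for proper learners.

*(i) If $\ell(b,y)\le c_1\ell(a,y)+c_2\ell(a,y')+c_3\ell(b,y')$ for all $a,b\in\mathcal A$ and $y,y'\in\mathcal Y$, with $c_i\ge0$ summing to $c\ge1$, then $\kappa\le c$ and $\kappa_{\rm prop}\le c$.*

For $\kappa$, take $b$ minimizing $\ell(\cdot,p)$ and average over $y\sim\pi$ and $y'\sim p$. For $\kappa_{\rm prop}$, let $g$ minimize the unconfounded risk $R_\alpha$ over $\mathcal F$. Averaging over $y'\sim P_{Y\mid X}$ gives $\mu_g^C\le c_1\mu_f^C+c_2\mu_f+c_3\mu_g$. Now use subadditivity of CVaR and $R_\alpha(g)\le R_\alpha(f)\le R^C_\alpha(f)$.

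*(ii) For $a,b\in\mathcal A$ and any $p,\pi$ for which the denominator is positive,*
$$\kappa_{\rm prop}\ge\frac{\ell(b,\pi)}{\max\{\ell(b,p),\ell(a,p),\ell(a,\pi)\}}.$$

Let $X$ be uniform on $[0,1]$, divided into $J$ equal intervals. Independently of $X$, let $Y\sim(1-J\alpha)p+J\alpha\pi$. Let $f_j$ equal $a$ on interval $j$ and $b$ elsewhere. Let $C_j$ indicate that $X$ lies in interval $j$ and $Y$ was drawn from $\pi$, an event of probability $\alpha$. Then $R_\alpha^{C_j}(f_j)$ exceeds the denominator by at most $J\alpha$. Any mixture $g$ gives some $f_j$ weight at most $1/J$, and for that $j$ we have $R_\alpha^{C_j}(g)\ge(1-1/J)\ell(b,\pi)$. Let $\alpha\to0$ and then $J\to\infty$.

**Two classes.** Identify each distribution with its probability of label $1$. By symmetry assume $p\le1/2$, and write $u=1-p$. Let $b=p^2/(p^2+u^2)\le1/2$ and $c_p=u/(p^2+u^2)$. The risk $\ell(b,\pi)=b+(1-2b)\pi$ is nondecreasing in $\pi$, and $\ell(b,\pi)/\pi$ is nonincreasing.

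Since $\ell(b,p)=c_p\,p$, we get $\ell(b,\pi)\le c_p\max\{p,\pi\}$, which is (12) for $a=0$. Since $\ell(b,\pi)\le1-b=c_p\,u$, (12) also holds for $a=1$.

No smaller constant works for $0<p<1/2$. Increasing $b$ worsens the case $(a,\pi)=(0,p)$, and decreasing it worsens the case $(a,\pi)=(1,1)$. Finally, $c_p=(2u+1/u-2)^{-1}$ has maximum $(1+\sqrt2)/2$, at $u=1/\sqrt2$.

**At least four classes.** Choose $b$ with $b(a)\ge(\frac32-\frac1{2p(a)})_+$ for every $a$. This is possible because at most two of these numbers are positive, each is at most $1$, and two positive ones sum to
$$3-\frac1{2p(a)}-\frac1{2p(a')}\le1.$$
With $v=\min\{p(a),\pi(a)\}$, we have $\ell(b,\pi)\le1-b(a)v\le\frac32(1-v)$, which is (12).

Conversely, let $p$, $\pi_1$ and $\pi_2$ be uniform on $\{1,2\}$, $\{1,3\}$ and $\{2,4\}$. For $(a,\pi)=(j,\pi_j)$, the maximum in (12) is $1/2$. But $\ell(b,\pi_1)+\ell(b,\pi_2)\ge3/2$ for every $b$.

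**Proper classification.** Bound (ii), with $p$ uniform on two labels $a,b$ and $\pi=\delta_a$, gives $\kappa_{\rm prop}\ge2$.

For the reverse bound, let $g$ minimize the average error over $\mathcal F$, and let $A=\{g\ne f\}$. On $A$, at least one of the two classifiers errs, and $g$ errs with no greater probability than $f$. So $f$ errs on at least half the mass of $A$. Jensen's inequality gives
$$\mathbb E[\mathbf 1_A(\mu_g^C/2-t)_+]\le P(A)(\tfrac12-t)_+\le\mathbb E[\mathbf 1_A(\mu_f^C-t)_+].$$
Off $A$ the conditional risks agree. By (2), $R^C_\alpha(g)\le2R^C_\alpha(f)$.

**Power losses.** Let $b$ be the mean of $p$. By convexity,
$$|b-y|^r\le2^{r-1}(|a-b|^r+|a-y|^r)\le2^{r-1}(\ell(a,p)+\ell(a,y)),$$
so $\kappa\le2^r$. For $p=\delta_0$, (12) forces $b=\delta_0$, and then $(a,\pi)=(1/2,\delta_1)$ gives equality.

Bound (i) holds with $c_1=c_2=c_3=3^{r-1}$. Bound (ii) matches it with $(b,p,a,\pi)=(0,\delta_{1/3},2/3,\delta_1)$.

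**Quantile loss.** This loss is convex and satisfies
$$\ell(b,y)\le\ell(b,a)+\ell(a,y),\qquad\ell(b,a)\le\tfrac{1-\tau}\tau\,\ell(a,b).$$
With $b$ the mean of $p$, these give $\ell(b,y)\le\frac{1-\tau}\tau\ell(a,p)+\ell(a,y)$, so $\kappa\le1/\tau$. For $p=\delta_1$, (12) forces $b=\delta_1$, and $(a,\pi)=(\tau,\delta_0)$ gives equality.

Chaining from $b$ through $y'$ and $a$ to $y$ gives (i) with $(c_1,c_2,c_3)=(1,\frac{1-\tau}\tau,1)$. Bound (ii) matches it with $(b,p,a,\pi)=(1,\delta_{1/(1+\tau)},\frac\tau{1+\tau},\delta_0)$.

**Logistic loss.** We have $\ell\le B+1$ and $\ell(a,1)+\ell(a,-1)\ge2\log2$. Thus (i) holds with $c_3=1$ and $c_1=c_2=(B+1)/(2\log2)$, whose sum is at most $4B$. Bound (ii) with $(b,p,a,\pi)=(B,\delta_1,0,\delta_{-1})$ gives $\kappa_{\rm prop}\ge B/\log2$.

For $p=\delta_1$, (12) requires $\ell(b,1)\le\kappa e^{-B}$ and $\ell(b,-1)\le\kappa\log2$. Jensen's inequality gives $e^{-\ell(b,1)}+e^{-\ell(b,-1)}\le1$, so $2^{-\kappa}\le\kappa e^{-B}$. Hence $B\le\kappa\log2+\log\kappa\le2\kappa$. ∎
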